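# Geometric convergence of successive approximations for average reward Markov games: necessary and sufficient conditions on the transition law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive approximations for two-person zero-sum Markov games with finite state and action spaces, made aperiodic by Schweitzer's transformation. Van der Wal proved geometric convergence for unichained games. We replace the unichain assumption by conditions on the transition law that are both necessary and sufficient. Convergence is geometric for every reward function for which $Uv=v+ge$ is solvable if and only if, in each state and for each choice of pure actions in the other states, the action pairs that make the state transient form a rectangle. We also characterize the transition laws that give geometric convergence for every reward function with a state-independent value, and those that give it for every reward function.

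## 1. Introduction, Notations and Three Lemmas

This paper is about the speed of successive approximations in finite zero-sum Markov games with the average reward criterion. Van der Wal [15] showed that, after Schweitzer's transformation [12], the method converges geometrically if every pair of pure stationary strategies gives a single recurrent class. He also proved convergence whenever the functional equation $Uv=v+ge$ is solvable, and expected the rate to be geometric there too.

Several sufficient conditions for a geometric rate are now known. Akian, Gaubert, Naepels and Terver [2] gave an explicit contraction factor for unichained games; for related methods see Federgruen [7]. Schweitzer and Federgruen [13] treated the multichain case with one player. Lins [9] extended this to convergent orbits of piecewise affine nonexpansive maps, which covers games with perfect information. Akian, Gaubert and Nussbaum [3] gave a local spectral criterion for a unique fixed point.

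When both players influence the transitions, however, the operator need not be piecewise affine, and the solution need not be unique. Games of the kind introduced by Everett [6] can converge slowly. The general theory of averaged nonexpansive maps (Ishikawa [8], Baillon and Bruck [5]) gives a band of width $O(n^{-1/2})$ for the value when the functional equation is solvable. Akian, Gaubert and Hochart [1] characterized solvability for all rewards, but their condition does not force a geometric rate.

We determine exactly which transition laws do force it. Section 2 contains the main theorem: a *rectangle condition* is necessary and sufficient for geometric convergence for all rewards for which the functional equation is solvable. Section 3 gives the exact condition for all rewards with a state-independent value, and section 4 the exact condition for all rewards. The conditions involve only which transitions have positive probability, and they allow several recurrent classes together with an operator that is not piecewise affine. Our constants depend on the rewards and are not explicit. We do not treat values that depend on the starting state.

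The states are $S=\{1,\dots,N\}$, $N\ge2$. In state $i$ the players $P_1$ and $P_2$ choose actions $k\in K_i$ and $\ell\in L_i$ from finite nonempty sets. Then $P_2$ pays $r(i,k,\ell)$ to $P_1$, and the next state is $j$ with probability $p(j|i,k,\ell)$. Throughout we assume that for some $0<\alpha<1$

$$p(i|i,k,\ell)\ge\alpha\quad\text{for all } i,k,\ell. \tag{1.1}$$

Schweitzer's transformation achieves this by replacing $p(j|i,k,\ell)$ by $\alpha\delta_{ij}+(1-\alpha)p(j|i,k,\ell)$ and $r$ by $(1-\alpha)r$. It affects none of the structural conditions below, and we describe examples before transformation.

For pure or mixed actions $x,y$ in state $i$, let $p_i(x,y)$ be the row vector of transition probabilities. For $v\in\mathbb R^N$ let $A_i(v)$ be the matrix with entries $r(i,k,\ell)+p_i(k,\ell)v$, and put

$$(Uv)(i):=\operatorname{val}A_i(v),\qquad d_n(v):=U^{n+1}v-U^nv .$$

We write $\Delta w$ and $\nabla w$ for the largest and smallest component of $w$, and $sp(w):=\Delta w-\nabla w$. Further, $\|\cdot\|$ is the maximum norm, $e=(1,\dots,1)^T$ and $R:=\max|r|$. The functional equation is

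$$Uv=v+ge,\qquad v\in\mathbb R^N,\ g\in\mathbb R. \tag{1.2}$$

If $x$ is optimal for $P_1$ in $A_i(v)$ and $y$ is optimal for $P_2$ in $A_i(w)$, then

$$(Uv-Uw)(i)\le p_i(x,y)(v-w). \tag{1.3}$$

Hence $U$ is monotone, and nonexpansive for $\|\cdot\|$ and for $sp$. Together with (1.1) this gives, for $d_n=d_n(v)$,

$$\alpha d_n+(1-\alpha)(\nabla d_n)e\le d_{n+1}\le\alpha d_n+(1-\alpha)(\Delta d_n)e. \tag{1.4}$$

So $\Delta d_n$ is nonincreasing and $\nabla d_n$ is nondecreasing.

The game has *constant gain* $g$ if $n^{-1}U^n0\to ge$. By Mertens and Neyman [10] this says that its value is $g$ in every state. A solution of (1.2) implies constant gain $g$. If the gain is the constant $g$, the Cesàro means of the $d_n$ tend to $ge$, and therefore

$$\nabla d_n\le g\le\Delta d_n,\qquad \|d_n-ge\|\le sp(d_n). \tag{1.5}$$

We say that *the method converges geometrically* if for every $v$ there are $c$ and $\lambda\in(0,1)$ with $sp(d_n(v))\le c\lambda^n$ for all $n$. In that case $U^nv-(U^nv)(1)e$ converges, and its limit solves (1.2). Optimal actions in the matrices $A_i(U^nv)$ form $sp(d_n)$-optimal stationary strategies [15, lemma 1], so $O(\log(1/\varepsilon))$ steps then give ε-optimal ones.

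The proofs use one result from the literature.

**Convergence theorem** ([15, theorems 3 and 4]). *If (1.1) holds and (1.2) has a solution with $g=g^*$, then for every $v$ the sequence $U^nv-ng^*e$ converges to a vector $v^*$ with $Uv^*=v^*+g^*e$.*

We also need three elementary lemmas. The first uses the argument of [15, lemma 8]. The second is a mean value form of Mills' theorem on marginal values [11]. The third follows from complementary slackness.

**Lemma 1.** *Let $w_0$ be nonconstant, let $w_{n+1}\le\alpha w_n+(1-\alpha)(\Delta w_n)e$ for $0\le n\le N-2$, and let $\Delta w_{N-1}=\Delta w_0$. Then all $\Delta w_n$ are equal, and for some $n\le N-2$ the vectors $w_n$ and $w_{n+1}$ are maximal on the same set $I$. The vector $w_0$ is maximal in every state of $I$.*

**Proof.** The maxima are nonincreasing, hence equal. If $w_{n+1}$ is maximal in $i$, so is $w_n$. The sets of maximizers thus form a decreasing sequence of $N$ nonempty sets, the first having at most $N-1$ elements. Two consecutive sets must coincide. □

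**Lemma 2.** *For matrices $A,B$ of equal size there are $s\in[0,1]$ and an optimal pair $(x,y)$ in $A+sB$ with $\operatorname{val}(A+B)-\operatorname{val}A\le xBy$.*

**Proof.** Bisection gives nested intervals $[a_m,b_m]$, shrinking to a point $s$, on which the difference quotient of $u\mapsto\operatorname{val}(A+uB)$ is at least $\operatorname{val}(A+B)-\operatorname{val}A$. This quotient is at most $x_mBy_m$, where $x_m$ is optimal in $A+b_mB$ and $y_m$ is optimal in $A+a_mB$. Any limit point of $(x_m,y_m)$ has the required properties. □

**Lemma 3.** *Let $A^t\to A$ as $t\to\infty$, let $(x^t,y^t)$ be an optimal pair in $A^t$, and let $(x^t,y^t)\to(x,y)$. Then for all large $t$*

$$\operatorname{val}A^t-\operatorname{val}A=x(A^t-A)y^t=x^t(A^t-A)y .$$

**Proof.** The pair $(x,y)$ is optimal in $A$. For large $t$ every row used by $x$ is used by $x^t$, so $xA^ty^t=\operatorname{val}A^t$. A column $\ell$ with $(xA)_\ell>\operatorname{val}A$ satisfies $(x^tA^t)_\ell>\operatorname{val}A^t$ for large $t$, and is then not used by $y^t$. So $xAy^t=\operatorname{val}A$. Subtraction gives the first identity, and the second is symmetric. □

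Both identities in lemma 3 are exact. The main proof depends on being able to choose between them separately in each state.

## 2. The Rectangular Model

A *successor* of the pair $(k,\ell)$ in state $i$ is a state $j$ with $p(j|i,k,\ell)>0$. The pair *stays in* $Y\subset S$ if all its successors lie in $Y$; otherwise it *leaves* $Y$. A *selection* $\sigma$ prescribes a pair $\sigma(j)\in K_j\times L_j$ in every state $j$.

The *escape set* $E(i,\sigma)$ consists of the pairs $(k,\ell)\in K_i\times L_i$ for which $i$ is transient when $(k,\ell)$ is used in $i$ and $\sigma$ is used elsewhere.

**Rectangle condition.** Every escape set $E(i,\sigma)$ has the form $K'\times L'$, with possibly empty sets $K'\subset K_i$ and $L'\subset L_i$.

Rectangular sets of action profiles also occur, for a different purpose, in the work of Solan and Vieille [14] on equilibria of absorbing games.

The recurrent classes not containing $i$ do not depend on the pair used in $i$. So if all selections have the same number of recurrent classes, every escape set is empty or equal to $K_i\times L_i$. In particular, unichained games satisfy the rectangle condition.

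**Theorem 1.** *For a transition law satisfying (1.1) the following are equivalent.*

i) *The rectangle condition holds.*

ii) *For every $r$ and every solution $(v^*,g^*)$ of (1.2) there are $\delta>0$ and $\gamma\in(0,1)$ such that*
$$sp(U^Nv-U^{N-1}v)\le(1-\gamma)\,sp(Uv-v)\quad\text{whenever }\|v-v^*\|\le\delta .$$

iii) *For every $r$ for which (1.2) is solvable, with gain $g^*$, and every bounded $\Omega\subset\mathbb R^N$, there are $c$ and $\lambda\in(0,1)$ with the following property. For each $v\in\Omega$ there is a solution $(v^\infty,g^*)$ of (1.2) with*
$$\|U^nv-ng^*e-v^\infty\|\le c\lambda^n\,sp(Uv-v),\qquad n=0,1,\dots$$

iv) *The method converges geometrically for every $r$ for which (1.2) is solvable.*

*If* i) *fails, there are $r$ and $v$ with $U0=0$, $U^nv\to0$ and $\|U^nv\|\ge1/(4n+4)$ for all $n$.*

For unichained games, the inequality in ii) is derived in [15] from an overlap of all $(N-1)$-step distributions. There is no such overlap once a selection has two recurrent classes. We show instead that a failure of contraction would produce a finite Markov chain with positive drift in equilibrium. The next lemma supplies its state space.

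Call a nonempty set $Z$ *closable* if every state of $Z$ has a pair staying in $Z$. Call a closable set $C$ a *class* if its states can all be reached from each other using pairs that stay in $C$. These are the end components of Markov decision theory. A recurrent class under mixed stationary strategies is a class.

**Lemma 4.** *For every class $C$ there is a set $D\supset C$ such that*

a) *in the states of $D\setminus C$ all pairs stay in $D$, and $D\setminus C$ has no closable subset;*

b) *in each $i\in C$ the pairs leaving $D$ form an escape set.*

**Proof.** Let $Z$ be the union of all closable sets disjoint from $C$; it is closable or empty. Let $X\supset Z$ consist of the states from which $Z$ can be reached, using arbitrary pairs, along a path in $S\setminus C$. Put $D:=S\setminus X$. A state outside $C$ with a successor in $X$ belongs to $X$, and a closable subset of $D\setminus C$ would lie in $Z$. This proves a).

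Fix $i\in C$ and choose $\sigma$ as follows.

- In $Z$, take pairs staying in $Z$.
- In $X\setminus Z$, take the first pair of a shortest path to $Z$ in $S\setminus C$.
- In $C\setminus\{i\}$, take the first pair of a shortest path to $i$ that uses only pairs staying in $C$.
- Elsewhere, take any pairs.

From a state of $X$, with positive probability the chain enters $Z$ without visiting $i$ and remains there. From a state of $D$ it cannot leave $D$ before visiting $i$. By a) it can reach $C$, and hence $i$, from every state of $D$, so it visits $i$ with probability one. Thus $E(i,\sigma)$ consists precisely of the pairs with a successor in $X$. □

**Proof of theorem 1.** *i) implies ii).* Replacing $r(i,k,\ell)$ by $r(i,k,\ell)+p_i(k,\ell)v^*-v^*(i)-g^*$ turns $U$ into $u\mapsto U(v^*+u)-v^*-g^*e$. So we may assume $v^*=0$ and $g^*=0$.

Suppose that no $\delta,\gamma$ exist. Then there are $v^t\to0$ with

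$$\varepsilon_t:=sp(d_0(v^t))>0,\qquad sp(d_{N-1}(v^t))/\varepsilon_t\to1 .$$

We pass to subsequences without changing notation. By (1.4) and (1.5), $\|d_n(v^t)\|\le\varepsilon_t$. So we may assume $d_n(v^t)/\varepsilon_t\to w_n$ for $0\le n\le N-1$. The $w_n$ satisfy (1.4) and have span 1. Hence neither $\Delta w_n$ nor $\nabla w_n$ depends on $n$.

We have $\Delta w_0>0$ or $\nabla w_0<0$. Interchanging the players replaces $U$ by $v\mapsto-U(-v)$ and preserves i), so assume $\mu:=\Delta w_0>0$. Take $n$ and $I$ from lemma 1, and put

$$z^t:=U^nv^t,\qquad d^t:=d_n(v^t),\qquad \bar d^{\,t}:=d_{n+1}(v^t)=U(z^t+d^t)-Uz^t .$$

Then $z^t\to0$ and $d^t\to0$.

For $i\in I$, lemma 2 gives $s_i^t\in[0,1]$ and an optimal pair $(x_i^t,y_i^t)$ in $A_i(z^t+s_i^td^t)$ such that

$$\bar d^{\,t}(i)\le p_i(x_i^t,y_i^t)\,d^t .$$

We may assume $(x_i^t,y_i^t)\to(x_i,y_i)$. Dividing by $\varepsilon_t$ and taking limits gives $\mu\le p_i(x_i,y_i)w_n$. So the rows $p_i(x_i,y_i)$, $i\in I$, are concentrated on $I$. Let $C\subset I$ be a recurrent class of the chain they define, and take $D$ from lemma 4.

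We now construct a stochastic matrix $Q^t$ on $D$. First let $i\in C$. By i) and lemma 4b), the pairs leaving $D$ form a rectangle $K'\times L'$. It has probability zero under $(x_i,y_i)$, so $x_i(K')=0$ or $y_i(L')=0$. Define row $i$ by

$$Q_i^t:=\begin{cases}p_i(x_i,y_i^t)&\text{if }x_i(K')=0,\\ p_i(x_i^t,y_i)&\text{otherwise.}\end{cases}$$

In both cases $Q_i^t$ is concentrated on $D$ and tends to $p_i(x_i,y_i)$. Write $s=s_i^t$. Since $A_i(z^t+sd^t)\to A_i(0)$ and $\operatorname{val}A_i(0)=0$, lemma 3 gives for large $t$

$$U(z^t+sd^t)(i)=Q_i^t(z^t+sd^t)\le Q_i^tz^t+s\Delta d^t .$$

On the other hand, by (1.3),

$$(z^t+d^t+\bar d^{\,t})(i)=U(z^t+d^t)(i)\le U(z^t+sd^t)(i)+(1-s)\Delta d^t .$$

Combining the two and using $w_n(i)=w_{n+1}(i)=\Delta w_n=\mu$, we obtain

$$Q_i^tz^t-z^t(i)\ge d^t(i)+\bar d^{\,t}(i)-\Delta d^t=\varepsilon_t(\mu+o(1)),\qquad i\in C. \tag{2.1}$$

For $j\in D\setminus C$ put $Q_j^t:=p_j(x,y)$, with $x$ optimal in $A_j(z^t)$ and $y$ optimal in $A_j(0)$. This row is concentrated on $D$ by lemma 4a). By (1.3),

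$$Q_j^tz^t-z^t(j)\ge d^t(j)\ge-\varepsilon_t,\qquad j\in D\setminus C. \tag{2.2}$$

Let $\pi^t$ be a stationary distribution of $Q^t$. We may assume $Q^t\to Q$ and $\pi^t\to\pi$, so that $\pi Q=\pi$. The set $C$ is closed under $Q$. Every row of $Q$ has the form $p_j(x,y)$, so a recurrent class of $Q$ disjoint from $C$ would be a closable subset of $D\setminus C$. Hence $\pi(C)=1$. Now (2.1) and (2.2) give

$$0=\varepsilon_t^{-1}\sum_{j\in D}\pi^t(j)\big(Q_j^tz^t-z^t(j)\big)\ge\pi^t(C)(\mu+o(1))-\pi^t(D\setminus C).$$

The right-hand side tends to $\mu>0$, a contradiction.

*ii) implies iii).* We may assume $g^*=0$. Let $v_0$ lie in the closure of $\Omega$. By the convergence theorem, $U^nv_0$ tends to a fixed point $v^*$. Take $\delta,\gamma$ from ii), and $m$ with $\|U^mv_0-v^*\|\le\delta/2$. If $\|v-v_0\|<\delta/2$, then $\|U^nv-v^*\|\le\delta$ for all $n\ge m$. Hence

$$sp(d_n(v))\le(1-\gamma)^{\lfloor(n-m)/(N-1)\rfloor}sp(d_0(v)),\qquad n\ge m .$$

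Finitely many such balls cover $\Omega$. So there are $c'$ and $\lambda\in(0,1)$ with $sp(d_n(v))\le c'\lambda^nsp(d_0(v))$ for all $v\in\Omega$ and $n\ge0$. By (1.5) the same bound holds for $\|d_n(v)\|$, and summation gives iii).

*iii) implies iv).* Subtracting consecutive terms gives $sp(d_n(v))\le4c\lambda^nsp(d_0(v))$.

*iv) implies i).* It suffices to prove the last assertion of the theorem. Indeed, for such $r$ and $v$, (1.5) gives $\sum_{m\ge n}sp(d_m(v))\ge1/(4n+4)$, which excludes geometric convergence.

Suppose $E=E(i,\sigma)$ is not a rectangle. Then there is a pair $(k_1,\ell_1)\notin E$ with $(k_1,\ell_2)\in E$ and $(k_2,\ell_1)\in E$ for some $k_2,\ell_2$. We use these actions to embed a game of Everett's type [6].

Let $\varphi(j)$ be the probability of reaching $i$ from $j$ under $\sigma$, with $\varphi(i)=1$. Put $q_{ab}:=1-p_i(k_a,\ell_b)\varphi\in[0,1]$. Then $q_{11}=0$ and $q_{12},q_{21}>0$.

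Call the actions $k_1,k_2,\ell_1,\ell_2$ in state $i$, and the two actions of $\sigma(j)$ in each state $j\ne i$, *marked*. Let $r=-2$ if only the action of $P_1$ is unmarked, and $r=2$ if only the action of $P_2$ is unmarked. Let $r(i,k_2,\ell_2)=1$, and let all other rewards be zero.

For $0\le v\le e$ the entries of the marked submatrix of $A_j(v)$ lie in $[0,2]$, and neither player gains by deviating alone to an unmarked action. So $(Uv)(j)$ is the value of that submatrix. For $0\le s\le\frac12$ we obtain $U(s\varphi)(j)=s\varphi(j)$ for $j\neq i$, and

$$U(s\varphi)(i)-s=\operatorname{val}\begin{pmatrix}0&-sq_{12}\\-sq_{21}&1-sq_{22}\end{pmatrix}=-\frac{s^2q_{12}q_{21}}{1+s(q_{12}+q_{21}-q_{22})}. \tag{2.3}$$

Thus $U0=0$ and $(s-2s^2)\varphi\le U(s\varphi)\le s\varphi$.

Take $v=\varphi/4$. The numbers $s_n=1/(4n+4)$ satisfy $s_{n+1}\le s_n-2s_n^2$. By induction $U^nv\ge s_n\varphi$, which is the required lower bound.

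The sequence $U^nv$ decreases to a fixed point $u$ with $0\le u\le\varphi/4$, and $u(j)=p_j(\sigma(j))u$ for $j\ne i$. Under $\sigma$ the chain almost surely reaches either $i$ or a recurrent class without $i$, and on such a class $u=\varphi=0$. Hence $u=u(i)\varphi$. Now (2.3) forces $u(i)=0$, so $U^nv\to0$. □

The geometric rate anticipated at the end of [15] therefore holds for all rewards with a solvable functional equation precisely under the rectangle condition.

In contrast with the unichained case, the rate cannot in general be chosen independently of $r$. Let state 2 be absorbing with reward 0. In state 1 let the first row stay, with rewards $(\eta,-\eta)$, where $0<\eta<1$, and let the second row move to state 2, with rewards $(-1,1)$. The rectangle condition holds. For small $x=v(1)-v(2)$, one step of the transformed game multiplies $x$ by $1-(1-\alpha)\eta/(1+\eta)$, which tends to 1 as $\eta\downarrow0$.

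## 3. Games with Constant Gain

The band $[\nabla d_n,\Delta d_n]$ can shrink to a point only if the gain is constant. In this section we find the transition laws for which constant gain already implies geometric convergence. We give the definitions for $P_1$; those for $P_2$ are symmetric.

An action $k$ in a state of $Y$ is *$Y$-safe* if $(k,\ell)$ stays in $Y$ for all $\ell$. As in [1], a nonempty set $T$ is a *dominion* of $P_1$ if he has a $T$-safe action in every state of $T$.

The dominion $T$ is *saturated* if for every $Y$ with $T\subsetneq Y\subset S$ there are a nonempty set $Z\subset Y\setminus T$ and actions $\ell_j$, $j\in Z$, such that $(k,\ell_j)$ stays in $Z$ for every $Y$-safe $k\in K_j$. This notion is modelled on the test for almost sure reachability of de Alfaro, Henzinger and Kupferman [4].

A *core* of $T$ is a nonempty set $W\subset T$ in whose states every action of $P_1$ either is $W$-safe or leaves $T$ against every action of $P_2$.

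**Core condition.** Every saturated dominion of either player has a core.

**Lemma 5.** *Under the core condition, (1.2) is solvable for every $r$ with constant gain.*

**Proof.** We may assume that the gain is 0. For $\beta>0$ let $z=z_\beta$ be the fixed point of the contraction $(1+\beta)^{-1}U$. Since $(1+\beta)\|z\|\le R+\|z\|$, we have

$$\|Uz-z\|=\beta\|z\|\le R. \tag{3.1}$$

We show that $\Delta z_\beta$ is bounded above as $\beta\downarrow0$. By symmetry $\nabla z_\beta$ is then bounded below, and any limit point of $z_\beta$ is a fixed point of $U$.

Suppose $\Delta z\to\infty$ along a sequence $\beta\downarrow0$. We may assume that all differences $z(i)-z(j)$ converge in $[-\infty,\infty]$. Following the proof of [1, theorem 2.1], consider the nonempty set $T$ of states $i$ for which $\Delta z-z(i)$ remains bounded.

For $i\in T$ subtract $z(i)$ from all entries of $A_i(z)$. An entry then remains bounded if its pair stays in $T$, and tends to $-\infty$ otherwise. If there were no $T$-safe action, the uniform mixed action of $P_2$ would give $(Uz-z)(i)\to-\infty$, contrary to (3.1). So $T$ is a dominion of $P_1$.

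Next let $Y\supsetneq T$, and let $Z$ be the set of $j\in Y$ for which $z(j)-\min_Yz$ remains bounded. It is nonempty and disjoint from $T$. For $j\in Z$, the entries of $A_j(z)$ in $Y$-safe rows, diminished by $z(j)$, are bounded below, and tend to $+\infty$ if the pair leaves $Z$. If every column contained such an entry, the uniform mixture of the $Y$-safe rows would give $(Uz-z)(j)\to+\infty$. Hence a suitable $\ell_j$ exists, and $T$ is saturated.

Let $W$ be a core of $T$. In $W$ every $T$-safe action is $W$-safe. So restricting $P_1$ to his $W$-safe actions defines a game on $W$, with operator $U_W$. All other actions leave $T$ against every $\ell$, and are therefore strictly dominated in $A_i(z)$ for small $\beta$. Thus $U_Wz=(1+\beta)z$ on $W$.

On $W$ both the span of $z$ and the vector $\beta z$ are bounded. Along a subsequence, therefore, $z-(\min_Wz)e\to u\ge0$ and $\beta z\to g'e$ on $W$, and $U_Wu=u+g'e$. Only $P_1$ has been restricted, so $U_W^n0\le U^n0$ on $W$, and hence $g'\le0$. Consequently $(1+\beta)^{-1}U_Wu\le u$. Iterating this monotone contraction gives $z\le u$ on $W$. But $z(i)\to\infty$ for $i\in T$, a contradiction. □

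**Lemma 6.** *If the core condition fails, there is a reward function with constant gain for which (1.2) has no solution.*

**Proof.** By symmetry, let $T$ be a saturated dominion of $P_1$ without a core. Call $i\in T$ *critical* if some pair $(k_i',\ell_i)$ stays in $T$ although $k_i'$ is not $T$-safe. In a critical state fix such a pair, and also a $T$-safe action $k_i$.

From every state of $T$ a critical state can be reached by pairs $(k,\ell)$ with $k$ $T$-safe, since otherwise the states so reachable would form a core. In a noncritical state $i\in T$, let $(k_i,\ell_i)$ be the first pair of a shortest such path. Define

$$r(i,k,\ell):=\begin{cases}1&\text{if } i\in T\text{ and }(\ell\ne\ell_i\text{ or }k\text{ is not $T$-safe}),\\0&\text{otherwise.}\end{cases}$$

We first show that the gain is 0. Put $Y_0:=S$. As long as $Y_a\ne T$, take $Z_a\subset Y_a\setminus T$ and the actions $\ell_j$, $j\in Z_a$, from the definition of saturation, and put $Y_{a+1}:=Y_a\setminus Z_a$. This ends with $Y_m=T$, and we put $Z_m:=T$. For all $a\le m$ and $j\in Z_a$, a pair $(k,\ell_j)$ with $k$ $Y_a$-safe has reward 0 and stays in $Z_a$.

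Fix $\delta\in(0,1)$. Let $v=-b_a$ on $Z_a$, where $0=b_m\le b_{m-1}\le\dots\le b_0$ will be chosen in this order. In $j\in Z_a$ let $P_2$ play uniformly with probability $\eta_a:=\delta/(1+b_a)$, and $\ell_j$ otherwise. All entries of $A_j(v)$ are at most $v(j)+1+b_a$. So a $Y_a$-safe action yields at most $v(j)+\delta$. Other actions exist only if $a\ge1$, and yield at most

$$v(j)+1+b_a-\eta_a\,p_{\min}\,b_{a-1}/|L_j|,$$

where $p_{\min}$ is the least positive transition probability. Choose $b_{a-1}$ so large that this is at most $v(j)$ for all $j\in Z_a$. Then $Uv\le v+\delta e$, so $\limsup n^{-1}U^n0\le\delta e$. Since $r\ge0$ and $\delta$ is arbitrary, the gain is 0.

A solution of (1.2) would thus satisfy $Uu=u$. Let $\nu:=\min_Tu$ and $J:=\{i\in T:u(i)=\nu\}$. For $i\in J$, row $k_i$ of $A_i(u)$ is at least $\nu$ in column $\ell_i$ and at least $\nu+1$ elsewhere. The value is $\nu$, so the entry $(k_i,\ell_i)$ equals $\nu$, and this pair stays in $J$.

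By the choice of these pairs, $J$ contains a critical state $i$. There the entry $(k_i',\ell_i)$ is at least $\nu+1$. Playing $k_i'$ with a small positive probability, and $k_i$ otherwise, yields more than $\nu$ against every column. This contradicts $(Uu)(i)=\nu$. □

**Theorem 2.** *Let the transition law satisfy (1.1). The method converges geometrically for every $r$ with constant gain if and only if both the rectangle condition and the core condition hold.*

**Proof.** Sufficiency follows from lemma 5 and theorem 1. Conversely, solvability of (1.2) implies constant gain, so theorem 1 gives the rectangle condition. Geometric convergence implies solvability, so lemma 6 gives the core condition. □

The rectangle condition does not imply the core condition. Let state 2 be absorbing, and let exactly one of the $2\times2$ pairs in state 1 lead to state 2, while the others stay. All escape sets are rectangles, but $\{1\}$ is a saturated dominion without a core. A slightly stronger assumption on the escape sets gives both conditions.

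**Corollary 1.** *Suppose that (1.1) holds and every escape set has the form $K'\times L_i$ or $K_i\times L'$. Then for every $r$ with constant gain, (1.2) is solvable and the method converges geometrically.*

**Proof.** Only the core condition needs proof. Let $T$ be a saturated dominion, say of $P_1$. The pairs staying in $T$ define a directed graph on $T$. Let $C$ be a strongly connected component without outgoing arcs. It is a class; take $D$ from lemma 4.

If $D\not\subset T$, apply saturation to $Y=T\cup D$. By lemma 4a) all actions in the resulting set $Z\subset D\setminus C$ are $Y$-safe. Hence $Z$ is closable, which lemma 4a) excludes. So $C\subset D\subset T$.

In a state $i\in C$ a pair staying in $T$ stays in $C$, so the same pairs leave $C$, $D$ and $T$. They form an escape set, which misses the entire row of a $T$-safe action. It therefore has the form $K'\times L_i$, and $C$ is a core. □

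This applies to all games in which the selections have equally many recurrent classes. It also applies when in each state the set of successors depends on the action of only one player, even if both players influence the probabilities.

## 4. Games with Arbitrary Rewards

For unichained games, [15, theorem 1] places no restriction on the rewards. We finish with the exact range of that conclusion. That the dominion condition in i) characterizes solvability of (1.2) for all rewards is due to Akian, Gaubert and Hochart [1, theorem 2.1]. The rate is the new part.

**Theorem 3.** *For a transition law satisfying (1.1) the following are equivalent.*

i) *The rectangle condition holds, and every dominion of $P_1$ meets every dominion of $P_2$.*

ii) *For every $r$ there is an integer $m$ such that*
$$sp(U^{m+1}v-U^mv)\le\tfrac12\,sp(Uv-v)\quad\text{for all }v\in\mathbb R^N .$$

iii) *The method converges geometrically for every $r$.*

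**Proof.** Clearly ii) implies iii). If iii) holds, theorem 1 gives the rectangle condition. If the players had disjoint dominions, take reward 1 on that of $P_1$ and 0 elsewhere. Then $U^n0$ equals $n$ on the one dominion and 0 on the other, contrary to iii). So iii) implies i).

Assume i), and let $V$ be the operator for zero rewards. We claim that for some $\theta<1$

$$sp(V^{N-1}w)\le\theta\,sp(w)\quad\text{for all }w. \tag{4.1}$$

The operator $V$ is positively homogeneous and commutes with adding constants. By compactness it suffices to exclude $sp(V^{N-1}w)=sp(w)>0$.

In that case the vectors $w_n=V^nw$ satisfy (1.4) and all have the same maximum and the same minimum. Take $n$ and $I$ from lemma 1. For $i\in I$ the matrix with entries $p_i(k,\ell)w_n$ has value $\Delta w_n$ and no larger entry. So one of its rows is identically $\Delta w_n$, and $I$ is a dominion of $P_1$ on which $w$ is maximal. In the same way $P_2$ has a dominion on which $w$ is minimal. These are disjoint, contrary to i). This proves (4.1).

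By (4.1) and nonexpansiveness,

$$(1-\theta)\,sp(w)\le sp(V^{N-1}w-w)\le(N-1)\,sp(Vw-w).$$

Put $\kappa:=(1-\theta)/(N-1)$. Since $\|U^nv-V^nv\|\le nR$ for all $n$, we obtain

$$sp(Uv-v)\ge\kappa\,sp(v)-2R. \tag{4.2}$$

The fixed points $z_\beta$ of $(1+\beta)^{-1}U$ satisfy (3.1) for any rewards, so by (4.2) they have bounded span. A limit point of $z_\beta-z_\beta(1)e$ as $\beta\downarrow0$ solves (1.2).

Choose $a$ with $2\theta^a\le\kappa/4$, and put $m_0:=a(N-1)$. Then

$$sp(d_{m_0}(v))\le sp(U^{m_0+1}v)+sp(U^{m_0}v)\le\tfrac{\kappa}{4}\,sp(v)+(4m_0+2)R .$$

By (4.2) there is a constant $\rho$ such that this is at most $\frac12sp(d_0(v))$ whenever $sp(v)\ge\rho$.

If $sp(v)\le\rho$, adding a constant to $v$ lets us assume $\|v\|\le\rho$. Theorem 1 iii) gives a single $m_1$ with $sp(d_{m_1}(v))\le\frac12sp(d_0(v))$ for all these $v$. As $sp(d_n)$ is nonincreasing, $m=\max(m_0,m_1)$ satisfies ii). □

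The dominion condition alone is not enough. Take any transition law violating the rectangle condition, and give $P_1$ in every state an extra action that leads to all states. Then $S$ is the only dominion of $P_2$, while the rectangle condition still fails.

Finally we give a game that satisfies i) but is not unichained and has an operator that is not piecewise affine. There are three states. In state 1 both players have actions 1 and 2; the pair $(2,2)$ leads to state 3 and the other pairs lead to state 2. In each of the states 2 and 3, $P_1$ alone chooses whether the next state is 1 or 3.

The escape sets in state 1 are $\emptyset$, $\{(2,2)\}$ and $K_1\times L_1$. In the other states $P_2$ has a single action, so the rectangle condition holds. The only dominion of $P_2$ is $S$. Yet one selection has the two recurrent classes $\{1,2\}$ and $\{3\}$. With $r(1,k,\ell)=|k-\ell|$ we have, before transformation,

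$$(Uv)(1)=v(2)+\frac1{2+v(2)-v(3)}\qquad\text{for } v(3)<v(2)+1 .$$

By theorem 3, successive approximations in the transformed game nevertheless give an ε-band for the value and stationary ε-optimal strategies in $O(\log(1/\varepsilon))$ steps, for every reward function.
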